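# A Short Proof, and a Correction, of the Sample Path Variance Bound for Policy Gradient Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

Greensmith, Bartlett and Baxter analyse baselines in reinforcement learning by bounding the variance of a sample path gradient estimate in terms of iid variances, which can be minimized exactly. We derive this bound from one weighted Cauchy–Schwarz inequality, used twice. The multiplier we obtain is $9(\tau+\tau^*)$, where $\tau$ and $\tau^*$ are the mixing times of the state process run forwards and backwards. Unlike the original multiplier, it does not grow with the length of the path. It gives the original statement for all reversible chains, and for every chain once the path is long enough. Some restriction is unavoidable: we give an example in which the statement with its printed constants is false, and in which our multiplier has the right order. The statement holds for all chains and all path lengths if its mixing constant is allowed to be linear in the number of states.

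## 1 Introduction, Background, and Preliminary Results

Policy gradient algorithms such as GPOMDP [3] estimate the gradient of the average reward from a single sample path. Subtracting a baseline from the observed returns leaves the mean of the estimate unchanged, and can reduce its variance [4, 13]. The variance is awkward to analyse because the terms of the estimate are dependent, and each involves a long stretch of the future. The central theorem of Greensmith, Bartlett and Baxter [4, Theorem 2] reduces the problem to iid samples. Their optimal baseline then follows by minimizing a quadratic.

The proof indicated in [4] combines a theorem on the decay of covariances [4, Theorem 1] with a lemma from [2]. Our proof (Section 2) needs neither. We expand each return in temporal differences, which are orthogonal, and apply Lemma 1 to their coefficients. The same lemma handles the rest of the estimate. The argument uses no eigenvalues and no division of the path into blocks.

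We do not prove the printed multiplier of [4, Theorem 2] in every case, because it is not always valid (Section 4). Theorem 3 is the corrected statement, and Corollary 5 gives conditions under which it implies the printed one. For completeness we also prove the other theorems of [4] in full, by short standard arguments for which we claim no novelty (Theorems 4 and 6). All comparisons are with the conference paper [4]. We have not checked the formulation in the longer journal paper [5], and make no claim that our example contradicts it.

The closest probabilistic results we know are the unweighted variance bounds for Markov chains in [10, 11]. The subtraction of a multiple of the stationary law in Lemma 1 is Doeblin's device; Bradley uses it with Cauchy–Schwarz to bound correlations (see [9]). Lemma 2 adapts a familiar comparison of separation with total variation [1, 7]. The temporal difference expansion and the eligibility trace are also standard [3, 4]. What we add is to apply Doeblin's device backwards in time, where it allows an arbitrary weight on the final transition, and to choose the squared temporal difference as that weight.

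### The Controlled POMDP

Consider a partially observable Markov decision process (POMDP) with finite state, observation and control spaces $\mathcal S,\mathcal Y,\mathcal U$. In state $i$, an observation $y\sim\nu(i)$ is drawn, then a control $u\sim\mu(y,\theta)$, then a new state $j\sim P_i(u)$. The policy is differentiable in $\theta\in\mathbb R^K$, which we hold fixed. The states form a Markov chain with transition matrix $P$. We assume it is irreducible and aperiodic, and start it in its stationary distribution $\pi$. (Transient states would never be visited, and could be deleted.)

Write $Z_t=(X_t,Y_t,U_t,X_{t+1})$ for the transition at time $t$, and $\rho$ for its law. Expectations without time indices are over $(i,y,u,j)\sim\rho$. The score is $g=\nabla\mu_u(y)/\mu_u(y)$, and $g_t$ is its value at time $t$. Since $\sum_u\mu_u(y)=1$, we have $\mathbb E[g\mid y]=0$. As in [4], we assume $\|g\|\le\mathbf B$, and that the reward satisfies $|r(i)|\le\mathbf R$. For vectors, $a^2$ means $a\cdot a$, and $\operatorname{Var}(a)=\mathbb E(a-\mathbb Ea)^2$.

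### The GPOMDP Estimate

Fix $0\le\beta<1$ and a path length $T\ge1$. Define
$$
J_t=\sum_{s=t}^{2T}\beta^{s-t}r(X_s),\qquad
\mathcal J_t=\sum_{s=t}^{\infty}\beta^{s-t}r(X_s),\qquad
J_\beta(i)=\mathbb E[\mathcal J_0\mid X_0=i].
$$
Given a baseline $A:\mathcal Y\to\mathbb R$ with $|A|\le\mathbf M$, the estimate of $\nabla_\beta\eta=\mathbb E[gJ_\beta(j)]$ is
$$
\Delta_T=\frac1T\sum_{t=0}^{T-1}g_t\,\bigl(J_{t+1}-A(Y_t)\bigr).
$$
Its variance is to be compared with two single sample quantities,
$$
\sigma_A^2=\operatorname{Var}\bigl(g\,(J_\beta(j)-A(y))\bigr),\qquad
V=\mathbb E\bigl(g_0\,(\mathcal J_1-J_\beta(X_1))\bigr)^2 .
$$
The assertion of [4, Theorem 2] is that
$$
\operatorname{Var}(\Delta_T)\le\frac\Omega T\,(\sigma_A^2+V)+\Bigl(\frac\Omega T+1\Bigr)\frac{C\beta^T}{(1-\beta)^2}\tag{1}
$$
for some nonnegative constants $C\le5\mathbf B^2\mathbf R(\mathbf R+\mathbf M)$ and
$$
\Omega\le4\mathbf L\tau\ln(eT).\tag{2}
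$$
Here $\tau$ is the mixing time, defined below, and $\mathbf L<\sqrt{2|\mathcal S|e}$ is the constant in the covariance bound $|\operatorname{Cov}(f(X_0),f(X_k))|\le\mathbf L\alpha^k\operatorname{Var}_\pi(f)$ of [4, Theorem 1]. We take $\mathbf L\ge1$, which the case $k=0$ forces whenever there are at least two states.

### Dependent Samples

The *separation* of the chain after $k\ge0$ steps is
$$
s_k=\max_{i,j}\bigl(1-P^k_{ij}/\pi_j\bigr)\in[0,1].
$$
Put $\kappa=1+2\sum_{k\ge0}\sqrt{s_k}$. The following lemma bounds the second moment of a sum, even under a weight that is correlated with its terms.

**Lemma 1** *Let $F_t=f_t(Z_t)$, $0\le t<n$, be random vectors with mean zero, and let $W\ge0$ be a function of $Z_n$. Then*
$$
\mathbb E\Bigl[W\Bigl(\sum_{t<n}F_t\Bigr)^2\Bigr]\le\kappa\sum_{t<n}\mathbb E\bigl[WF_t^2\bigr].
$$

*Proof.* Fix $t<m<n$, put $k=m-t-1$, and condition on $\mathcal G=(Z_m,Z_{m+1},\dots)$. By the Markov property and Bayes' rule, the conditional probability that $Z_t$ equals $z=(i,y,u,j)$ is
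$$
q(z)=\rho(z)\,P^k_{j,X_m}/\pi_{X_m}\ge(1-s_k)\rho(z).
$$
So $q-(1-s_k)\rho$ is a nonnegative measure of mass $s_k$, dominated by $q$. It gives $f_t$ the same integral as $q$ does, because $f_t$ has mean zero under $\rho$. Cauchy–Schwarz for this measure gives $(\mathbb E[F_t\mid\mathcal G])^2\le s_k\,\mathbb E[F_t^2\mid\mathcal G]$. As $\mathcal G$ determines $F_m$,
$$
2\,\mathbb E[F_t\cdot F_m\mid\mathcal G]\le2\|F_m\|\sqrt{s_k\,\mathbb E[F_t^2\mid\mathcal G]}\le\sqrt{s_k}\;\mathbb E[F_t^2+F_m^2\mid\mathcal G].
$$
Multiply by $W$, which $\mathcal G$ also determines, take expectations, and sum over the pairs $t<m$. For each $k$, an index lies in at most two pairs. Adding the diagonal terms gives the result. ∎

It remains to express $\kappa$ in terms of mixing times. For a stochastic matrix $Q$, let $\delta(Q)=\frac12\max_{i,j}\sum_l|Q_{il}-Q_{jl}|\le1$. This is Dobrushin's coefficient. It is the operator norm of $Q$ on functions modulo constants, normed by $\max f-\min f$, and so it is submultiplicative. The mixing time of [4] is
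$$
\tau=\min\{t>1:\delta(P^t)\le1/(2e)\}.
$$
Let $\tau^*$ be the mixing time of the reversed chain, $P^*_{ij}=\pi_jP_{ji}/\pi_i$.

**Lemma 2** $\;2\kappa\le9(\tau+\tau^*)$.

*Proof.* Fix states $i,j$ and integers $a,b\ge0$. Put $p_l=P^a_{il}/\pi_l$ and $q_l=(P^*)^b_{jl}/\pi_l$. Then
$$
\frac{P^{a+b}_{ij}}{\pi_j}=\sum_l\pi_lp_lq_l\ge\sum_l\pi_l\bigl[1-(1-p_l)_+-(1-q_l)_+\bigr]\ge1-\delta(P^a)-\delta((P^*)^b),
$$
where the last step holds because $\pi$ is an average of the rows of each matrix. Hence $s_k\le2(2e)^{-m}$ whenever $k\ge m(\tau+\tau^*)$, for $m=1,2,\dots$. It follows that
$$
\sum_{k\ge0}\sqrt{s_k}\le(\tau+\tau^*)\Bigl(1+\frac{\sqrt2}{\sqrt{2e}-1}\Bigr)\le2.1\,(\tau+\tau^*).
$$
Since $\tau+\tau^*\ge4$, we get $2\kappa\le2+8.4(\tau+\tau^*)\le9(\tau+\tau^*)$. ∎

## 2 Baseline

The following theorem is the reduction to iid samples.

**Theorem 3** *Let $\Omega=\min\{T,\,9(\tau+\tau^*)\}$ and $C=2\mathbf B^2\mathbf R(\mathbf R+\mathbf M)$. For every baseline with $|A|\le\mathbf M$,*
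$$
\operatorname{Var}(\Delta_T)\le\frac\Omega T\,(\sigma_A^2+V)+\frac{C\beta^T}{(1-\beta)^2}.
$$
*In particular, (1) holds with these constants.*

*Proof.* Let $\bar\Delta_T$ be $\Delta_T$ with each $J_{t+1}$ replaced by $\mathcal J_{t+1}$. Then
$$
\|\Delta_T-\bar\Delta_T\|\le\frac{\mathbf{BR}\beta^T}{1-\beta},\qquad
\|\Delta_T+\bar\Delta_T\|\le\frac{2\mathbf B(\mathbf R+\mathbf M)}{1-\beta}.
$$
The covariance of these two vectors, summed over coordinates, is $\operatorname{Var}(\Delta_T)-\operatorname{Var}(\bar\Delta_T)$. This difference is therefore at most $C\beta^T/(1-\beta)^2$, and it suffices to bound $\operatorname{Var}(\bar\Delta_T)$.

The temporal difference $d_n=r(X_n)+\beta J_\beta(X_{n+1})-J_\beta(X_n)$ is a function of $Z_n$. Since $J_\beta=r+\beta PJ_\beta$,
$$
\mathbb E[d_n\mid Z_0,\dots,Z_{n-1}]=0.\tag{3}
$$
Put $F_t=g_t(J_\beta(X_{t+1})-A(Y_t))-\nabla_\beta\eta$, which has mean zero and variance $\sigma_A^2$. Telescoping gives $\mathcal J_{t+1}-J_\beta(X_{t+1})=\sum_{n>t}\beta^{n-t-1}d_n$, so
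$$
g_t\bigl(\mathcal J_{t+1}-A(Y_t)\bigr)-\nabla_\beta\eta=F_t+\sum_{n>t}\beta^{n-t-1}d_ng_t.\tag{4}
$$
The series converges uniformly, and by (3) all the terms on the right are orthogonal. By stationarity, for every $t$,
$$
\sum_{n>t}\beta^{2(n-t-1)}\,\mathbb E[d_n^2g_t^2]=V,
$$
and (4) has variance $\sigma_A^2+V$. By convexity, $\operatorname{Var}(\bar\Delta_T)\le\sigma_A^2+V$. This is the bound with multiplier $T$.

Now sum (4) over $t<T$ and collect the coefficient of each $d_n$:
$$
T(\bar\Delta_T-\nabla_\beta\eta)=\sum_{t<T}F_t+\sum_{n\ge1}d_nz_n,\qquad
z_n=\sum_{t<\min(n,T)}\beta^{n-t-1}g_t.
$$
Lemma 1 with $W=1$ gives $\mathbb E(\sum_tF_t)^2\le\kappa T\sigma_A^2$. The terms $d_nz_n$ are orthogonal by (3), and the scores have mean zero. So Lemma 1 with $W=d_n^2$ gives
$$
\mathbb E\Bigl(\sum_nd_nz_n\Bigr)^2=\sum_n\mathbb E[d_n^2z_n^2]\le\kappa\sum_{t<T}\sum_{n>t}\beta^{2(n-t-1)}\,\mathbb E[d_n^2g_t^2]=\kappa TV.
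$$
Using $(a+b)^2\le2a^2+2b^2$, we get $\operatorname{Var}(\bar\Delta_T)\le2\kappa(\sigma_A^2+V)/T$. Lemma 2 finishes the proof. ∎

Apart from the exponentially small term, the baseline enters the bound only through $\sigma_A^2$. The next result, which is [4, Theorems 4 and 5], minimizes it.

**Theorem 4** *Let $A^*(y)=\mathbb E[g^2J_\beta(j)\mid y]\,/\,\mathbb E[g^2\mid y]$, with $0/0=0$. For every baseline $A$,*
$$
\sigma_A^2=\sigma_{A^*}^2+\mathbb E\bigl[g^2(A(y)-A^*(y))^2\bigr].
$$
*Thus $A^*$ is optimal, and the minimum is $\sigma_0^2-\mathbb E[g^2A^*(y)^2]$. The same statements hold among constant baselines, with $A^*=\mathbb E[g^2J_\beta(j)]/\mathbb E[g^2]$.*

*Proof.* Write $g(J_\beta-A)=g(J_\beta-A^*)+g(A^*-A)$. The second term has mean zero, and it is orthogonal to the first by the definition of $A^*$. So the variances add. Taking $A=0$ gives the value of the minimum. ∎

Finally we compare our multiplier with the printed one. This comparison is not needed in order to use Theorem 3.

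**Corollary 5** *Let $\mathbf L\ge1$. The multiplier of Theorem 3 satisfies (2) in each of the following cases:*

*(a) $\tau+\tau^*\le2\mathbf L\tau$, which includes every reversible chain, and $T$ is arbitrary;*

*(b) the chain is arbitrary, and $\ln(eT)\ge9(\tau+\tau^*)/(4\mathbf L\tau)$;*

*(c) the chain and $T$ are arbitrary, and $\mathbf L$ is replaced by $9|\mathcal S|/4$.*

*Proof.* Case (b) is immediate. In case (a), if $T\le34$ then $\Omega\le T\le8\ln(eT)$, and $8\le4\mathbf L\tau$. If $T>34$ then $\Omega\le18\mathbf L\tau\le4\mathbf L\tau\ln(eT)$.

For (c), put $N=|\mathcal S|$. We may assume $N\ge2$, by (a), and $T>6N$, since $\Omega\le T$. Then $k=\lceil\ln(6N)\rceil\le\ln(eT)$. We use the Cayley–Hamilton theorem, as Jerison [6] does for bounding mixing times.

The matrix $Q=(P^*)^{k\tau}$ is similar to the transpose of $P^{k\tau}$, and both $Q$ and $P^{k\tau}$ fix the constants. So they have the same $N-1$ eigenvalues on functions modulo constants. These have modulus at most $\delta(P^{k\tau})\le1/(6N)$. Expressing $Q^{N-1}$ on this space through lower powers, each of norm at most one, gives
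$$
\delta(Q^{N-1})\le\sum_{l=1}^{N-1}\binom{N-1}{l}(6N)^{-l}<e^{1/6}-1<\frac1{2e}.
$$
Hence $\tau^*\le(N-1)k\tau$, and $\Omega\le9Nk\tau\le9N\tau\ln(eT)$. ∎

## 3 Fixed Value Functions

When the return is replaced by a fixed value function, each term of the estimate depends on one transition, and the forward mixing time suffices. The following result contains [4, Theorem 1]. Its proof is the argument of Sethuraman and Varadhan [12]; see also [10].

**Theorem 6** *Let $\alpha=(2e)^{-1/(2\tau)}$ and $\mathbf L=\alpha^{1-\tau}$, so that $\alpha<e^{-1/(2\tau)}$ and $3/2<\mathbf L<\sqrt{2e}$. For every $f:\mathcal S\to\mathbb R$ and $k\ge0$,*
$$
|\operatorname{Cov}(f(X_0),f(X_k))|\le\mathbf L\alpha^k\operatorname{Var}_\pi(f).
$$
*Also, with $\Omega^*=5\tau\le4\mathbf L\tau$, every vector valued function $\varphi$ of a transition satisfies*
$$
\operatorname{Var}\Bigl(\frac1T\sum_{t<T}\varphi(Z_t)\Bigr)\le\frac{\Omega^*}T\operatorname{Var}_\rho(\varphi).
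$$

*Proof.* The adjoint of $P$ in $L^2(\pi)$ is $P^*$. On mean zero functions, the eigenvalues of $(P^*)^kP^k$ are at most $\delta((P^*)^kP^k)\le\delta(P^k)$. So on these functions $P^k$ has $L^2(\pi)$ norm at most $c_k=(2e)^{-\lfloor k/\tau\rfloor/2}\le\mathbf L\alpha^k$. This gives the first claim.

For the second, centre $\varphi$ and let $h(i)=\mathbb E[\varphi(Z_0)\mid X_0=i]$. Then $h$ has mean zero and $\mathbb Eh^2\le\mathbb E\varphi^2$, so
$$
\mathbb E[\varphi(Z_0)\cdot\varphi(Z_{k+1})]=\mathbb E[\varphi(Z_0)\cdot(P^kh)(X_1)]\le c_k\operatorname{Var}_\rho(\varphi).
$$
Sum over pairs of times, and use $1+2\sum_{k\ge0}c_k\le1+3.6\tau\le5\tau$. ∎

For a fixed value function $\tilde J_\beta$, take $\varphi=g\tilde J_\beta(j)$ and add the squared bias, $(\mathbb E[g(J_\beta(j)-\tilde J_\beta(j))])^2$. The result is the actor-critic error bound [4, Theorem 6].

## 4 An Example

We now show that (2) cannot hold in general. The example uses the winning streak chain [7, 8], which mixes quickly forwards and slowly backwards.

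**Theorem 7** *For all sufficiently large $n$, there is a controlled POMDP with $n+1$ states, $\tau\le3$ and $\tau^*\le n$, with the following property. For $A=0$, $\mathbf M=0$, $\beta=1-1/n$ and $T=n^3$, inequality (1) with $C\le5\mathbf B^2\mathbf R(\mathbf R+\mathbf M)$ requires $\Omega\ge n/13$.*

*Proof.* Take states $0,\dots,n$, a single observation, and controls $u=\pm1$. Control $+1$ moves $i$ to $\min(i+1,n)$, and control $-1$ moves every state to $0$. The reward is $1$ in state $n$ and $0$ elsewhere. The policy is $\mu_u=e^{\theta u}/(2\cosh\theta)$. We may take $\mathbf R=1$ and $\mathbf B=2$ for all $\theta$, so $C\le20$.

At $\theta=0$ the controls are independent fair signs, and $g_t=U_t$. Extend them to negative times. The stationary state $X_s$ is then the length of the run of $+1$'s just before time $s$, capped at $n$. Copies of the chain driven by the same controls meet at the first $-1$, so $\delta(P^t)\le2^{-t}$ and $\tau\le3$. Also $X_n$ is independent of $X_0$, so $\tau^*\le n$. The reward at time $s$ is
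$$
I_s=\prod_{t=s-n}^{s-1}\frac{1+U_t}2,\qquad\text{with mean }p=2^{-n}.
$$

We first bound the single sample variance from above. We have $\mathbb E[I_aI_b]=p\,2^{-\min(|a-b|,n)}\le p\,2^{-|a-b|}+p^2$. As noted after (4), $\sigma_0^2+V=\operatorname{Var}(U_0\mathcal J_1)$. Hence
$$
\sigma_0^2+V\le\mathbb E\mathcal J_1^2\le\sum_{a,b\ge0}\beta^{a+b}\bigl(p\,2^{-|a-b|}+p^2\bigr)\le3pn+p^2n^2\le4pn.
$$

Next we bound the sample path variance from below. We have
$$
T\Delta_T=\sum_{t=0}^{T-1}\sum_{s=t+1}^{2T}\beta^{s-t-1}U_tI_s.
$$
Each $U_tI_s$ is a nonnegative combination of products of distinct signs, and these products are orthonormal. So any two terms of the double sum have nonnegative covariance, and discarding covariances can only lower the total.

Keep only the covariances among terms that share a value of $s\in[n,T]$ and have $s-n\le t<s$. For these terms $U_tI_s=I_s$. Since $\sum_{k<n}\beta^k\ge(1-1/e)n$, we obtain, for $n\ge4$,
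$$
\operatorname{Var}(T\Delta_T)\ge(T-n+1)(1-1/e)^2n^2\,p(1-p)\ge Tpn^2/3.
$$

Substitute both estimates into (1), multiply by $T/(pn)$, and use $\beta^T\le e^{-n^2}$. This gives
$$
n/3\le4\Omega+20\,n\,2^ne^{-n^2}(\Omega+n^3),
$$
which forces $\Omega\ge n/13$ for large $n$. ∎

In this example, (2) with $\mathbf L<\sqrt{2|\mathcal S|e}$ allows only $\Omega=O(\sqrt n\ln n)$, so [4, Theorem 2] is false as printed. Theorem 3 gives $\Omega\le9(n+3)$, which is correct up to a constant factor. The example also shows that $|\mathcal S|$ in Corollary 5(c) cannot be replaced by a smaller power of $|\mathcal S|$. The cause is that one visit to the rewarded state determines the preceding $n$ scores, a dependence that the forward mixing time does not detect.
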